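# Tree Balance Determines the Worst-Case Price of Layerwise Verification, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Token Verification (TV) and Layer Verification (LV) turn a single-step verifier into a verifier for draft trees. Both obey a local constraint: given the layers drafted so far, a node passes to each token at most its own inclusion score times that token's target probability. Cha et al. (2026) state that every lossless verifier obeys this constraint. We show that this is not so, and we determine what the constraint costs. Our setting is one verification round on a tree of fixed shape, with children sampled i.i.d.

For every tree and depth $t$, we compare the optimal probability of accepting $t$ tokens with the best probability possible under the constraint. The worst-case ratio over models lies between $1/\beta_t$ and $272\ln(4t)/\beta_t$. Here $\beta_t$ is the maximum flow from the root to depth $t$ when each node has capacity one over the width of its layer. Complete binary trees show that the logarithm is needed. For block efficiency, the worst-case ratio is $\Theta(\sqrt N)$ over trees with at most $N$ nodes and $\Theta(H)$ over trees of depth $H$.

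All these lower bounds, except the logarithmic one, are attained by **Marginal Verification (MV)**, a lifting strategy that reads the target along a single path. With any lossless single-step verifier, MV is lossless and is at least as good as TV on every tree and model.

## 1. Introduction

Speculative decoding (Leviathan et al., 2023) speeds up sampling from a large language model. A cheap model drafts a tree of continuations, the target model evaluates the tree in one pass, and a verifier keeps one path and appends a corrected token. The aim is to keep a long path while producing exactly the target distribution.

Most tree verifiers are built from a rule for a single step, such as K-SEQ (Sun et al., 2023), recursive rejection sampling (RRS; Jeon et al., 2024) or Global Resolution (Thomas & Pal, 2026). TV applies the rule down the tree until it first rejects. Cha et al. (2026) made the choice of *lifting strategy* a design problem in its own right and proposed LV. It assigns inclusion scores layer by layer and then samples an endpoint in a backward sweep.

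Their framework admits any scoring rule that satisfies one local constraint, their Assum. 4.2, stated in general form as Assum. F.3. They remark that every lossless verifier satisfies it. If that were so, the search for the best tree verifier would reduce to a search for the best scoring rule.

We call the verifiers that satisfy this constraint *forward verifiers*, and we ask how far the best of them is from the optimum. The constraint forces every node to reproduce the target on its own. Losslessness asks for less, because the same string can occur at different positions of a layer in different drafts. A position with many children may favor tokens that are easy to accept, provided that a position with few children makes up the difference. How much this helps depends on the shape of the tree.

All our results concern one round, a fixed tree and i.i.d. children.

- **The price on every tree.** At depth $t$, forward verifiers lose a worst-case factor between $1/\beta_t$ and $272\ln(4t)/\beta_t$, where the *balance* $\beta_t$ is a maximum flow that depends only on the shape (Thm. 5.1). On the binary tapered tree of Cha et al., $1/\beta_t\sim\sqrt t/2$. On the complete binary tree, $\beta_t=1$ and the factor is $\Theta(\log t)$ (Prop. 5.2).
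- **The price in block efficiency.** The worst-case loss is $\Theta(\sqrt N)$ in the number of nodes and $\Theta(H)$ in the depth (Thm. 5.4). For a suitable model and a large tree of depth $H$, every forward verifier accepts at most 3 tokens on average, while MV accepts all $H$ with probability at least $1/6$.
- **A lifting outside the constraint.** MV is lossless and dominates TV at every depth, for every lossless single-step verifier (Thm. 4.1). It attains the factors $1/\beta_t$, $\Omega(\sqrt N)$ and $\Omega(H)$ above.
- **Rebalancing.** A tree whose leaves all have depth $H$ can be replaced by a balanced tree with fewer than twice as many nodes. On the new tree, a forward verifier that knows the model is within $O(\log 2H)$ of the original optimum (Cor. 5.3).

### 1.1. Significance of Pricing the Local Constraint

Verifiers differ in how much of the draft they condition on when they match the target. Conditioning on the whole realized tree gives the fixed-tree ceiling studied by Hu et al. (2026). Conditioning on nothing gives the true optimum, which Thomas et al. (2026) describe by a linear program for multi-chain drafts. Forward verifiers lie in between, since they condition on the layers drafted so far.

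Cha et al. show that LV can be optimal on a single chain and near-optimal on a single step. Neither case can reveal a gap, because each layer above the last has only one node. Our bounds cover every shape. They also cover forward verifiers with unlimited computation and complete knowledge of both models, so no better single-step rule or scoring rule can remove the loss.

## 2. Overview of Problem Settings

**Strings and Models.** The vocabulary $\Sigma$ is finite. A *model* consists of draft and target conditionals $p(\cdot\mid z)$ and $q(\cdot\mid z)$ for all strings $z$. We write $p(z)$ and $q(z)$ for the induced prefix probabilities, and $y\preceq z$ when $y$ is a prefix of $z$. The prompt is fixed and omitted.

**Draft Trees.** The tree $\mathcal T$ has a fixed shape of depth $H$, with root $0$ and layers $\mathcal L_0,\dots,\mathcal L_H$. Its widths are $N_s=|\mathcal L_s|$, and its size is $N=\sum_{s\ge1}N_s$. Leaves may occur at any depth. For nodes, $u\preceq v$ means that $u$ lies on the path from the root to $v$, and $\mathsf{Ch}[v]$ is the ordered set of children of $v$.

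Each non-root node $v$ carries a token $X_v$, and $S_v$ is the string along its path. Let $\mathcal F_s$ be generated by the tokens at depths up to $s$. Given $\mathcal F_s$, the tokens of the next layer are independent, and the children of $v$ have law $p(\cdot\mid S_v)$.

**Verifiers.** A verifier chooses an endpoint $v_{\mathsf{out}}$, of depth $\tau$, and a corrected token $Y$. It may use the draft, private randomness and the entire model. It is *lossless* if extending $S_{v_{\mathsf{out}}}Y$ to length $H+1$ by sampling from $q$ gives a string with law $q$. Its *block efficiency* is $1+\mathbb E\tau$.

**Forward Verifiers.** The inclusion score of $v\in\mathcal L_s$ is $\mathsf a_v=\Pr[v\preceq v_{\mathsf{out}}\mid\mathcal F_s]$. A lossless verifier is *forward* if, for all $s<H$, $v\in\mathcal L_s$ and $x\in\Sigma$,

$$
\sum_{w\in\mathsf{Ch}[v]}\mathbb E\big[\mathsf a_w\,\mathbb 1[X_w=x]\,\big|\,\mathcal F_s\big]\le q(x\mid S_v)\,\mathsf a_v. \tag{F}
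$$

These are Defn. F.1 and Assum. F.3 of Cha et al. TV is forward, because a lossless single-step rule accepts $x$ with probability at most $q(x\mid S_v)$. LV is forward by construction.

**Benchmarks.** Fix a tree and a model. Let $\mathsf{OPT}_t$ and $\mathsf{FWD}_t$ be the suprema of $\Pr[\tau\ge t]$ over lossless and forward verifiers, respectively. Let $\mathsf{OPT}$ and $\mathsf{FWD}$ be the corresponding suprema of $\mathbb E\tau$.

## 3. Flow-Network Perspective on Tree Shapes

The proofs for this section are in Appx. C.

### 3.1. Local and Marginal Constraints

For any rule that chooses an endpoint, define the *accepted mass* of a string by $m(z)=\Pr[z\preceq S_{v_{\mathsf{out}}}]$. The following description of losslessness is due to Thomas et al. (2026) for multi-chain drafts.

**Lemma 3.1.** *An endpoint rule can be completed to a lossless verifier if and only if*

$$
m(zx)\le q(x\mid z)\,m(z)\qquad\text{for all } z,x. \tag{M}
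$$

*In that case, after accepting $z$ one may draw $Y=x$ with probability proportional to $q(x\mid z)m(z)-m(zx)$.*

Constraint (M) is an average of (F) over positions and drafts. The next lemma restates the backward stage of LV.

**Lemma 3.2** (Cha et al., 2026). *Suppose that $\mathsf a_v\ge0$ is $\mathcal F_s$-measurable for $v\in\mathcal L_s$, that $\mathsf a_0=1$, that each layer sums to at most 1, and that (F) holds. Then these numbers are the inclusion scores of a forward verifier.*

**A Three-Node Example.** The root has children $u_1,u_2$, and only $u_1$ has a child. The vocabulary is $\{a,b\}$. At the first step $q(a)=1$ and $p(a)=1/2$. At the second step $q(a)=1/2$ and $p(a)=1$.

A forward verifier accepts $u_1$ with probability at most $1/2$ and passes on at most half of that mass. Hence $\mathsf{FWD}_2\le1/4$.

Now consider another rule. If $u_1$ carries $a$, accept it, and accept its child with probability $3/4$. Otherwise accept $u_2$ if it carries $a$. Then $m(a)=3/4$ and $m(aa)=3/8$, so (M) holds and $\mathsf{OPT}_2\ge3/8$. The corrected token at the leaf $u_2$ is always $b$, which offsets the surplus of $a$ below $u_1$.

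### 3.2. The Balance of a Tree

A *flow to depth $t$* assigns a number $\phi_u\ge0$ to each node of depth at most $t$, with $\phi_u=\sum_{w\in\mathsf{Ch}[u]}\phi_w$ at depths less than $t$. Its value is $\phi_0$.

**Definition 3.3** (Balance). The balance $\beta_t\in(0,1]$ of $\mathcal T$ is the largest value of a flow to depth $t$ such that $\phi_u\le1/N_s$ for all $u\in\mathcal L_s$ and $0\le s\le t$.

| Shape | Balance $\beta_t$ |
|---|---|
| Layer-regular (equal degrees within each layer), including multi-chain and complete trees | $1$ |
| Binary tapered tree (a spine that starts one new chain at each depth) | $\min_{0\le s\le t}\big(\tfrac1{s+1}+\tfrac s{t+1}\big)\sim 2/\sqrt t$ |
| Broom ($n$ children at the root, of which only the first continues, as a chain) | $1/n$ for $t\ge2$ |

## 4. Marginal Verification

MV first walks from the root to a leaf. It then verifies the resulting string against the law of that string, summed over all positions at which the walk could have found it. We describe the second stage first.

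### 4.1. Backward Sampling Stage

Suppose that the walk has spelled $z_1\cdots z_\ell$. Let $\pi(z)$ be the probability, over both the draft and the walk, that the walk's string starts with $z$. Set $m(\varnothing)=1$ and

$$
m(zx)=\min\{\pi(zx),\ q(x\mid z)\,m(z)\}. \tag{1}
$$

Unrolling the recursion gives

$$
m(z)=\min_{0\le s\le|z|}\pi(z_{\le s})\,q(z_{>s}\mid z_{\le s}). \tag{2}
$$

For $s=\ell,\ell-1,\dots,0$, MV stops at the prefix $z=z_{\le s}$ with probability

$$
\mathsf h(z)=\frac{m(z)-\sum_x m(zx)}{\pi(z)-\sum_x m(zx)}. \tag{3}
$$

It then draws the corrected token as in Lemma 3.1. This stage is Block Verification (BV; Sun et al., 2025) for a draft of random length.

### 4.2. Forward Walking Stage

A single-step verifier $\mathsf V$ receives $k$ candidates. It either accepts one of them or rejects and emits a correction. It is lossless if the emitted token has the target law.

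At each non-leaf node, the walk runs $\mathsf V$ on the children and moves to the accepted child. If $\mathsf V$ rejects, the walk moves to the first child whose token has the largest ratio $q/p$. Ties between tokens are broken by a fixed order.

For $k$ candidates drawn after the prefix $z$, let $\sigma_k^z(i,x)$ be the probability that the walk chooses candidate $i$ and that this candidate is $x$. Let $\mu_z(v)$ be the probability that the walk visits $v$ and $S_v=z$. Then $\mu_\varnothing(0)=1$, and for the $i$-th child $w$ of $v$,

$$
\mu_{zx}(w)=\mu_z(v)\,\sigma^z_{|\mathsf{Ch}[v]|}(i,x),\qquad \pi(z)=\sum_{v\in\mathcal L_{|z|}}\mu_z(v). \tag{4}
$$

The recursion ranges over a whole layer, but it uses $p$ and $q$ only at prefixes of $z$.

**Algorithm 1** Marginal Verification

1. Walk from the root to a leaf, obtaining $z_1\cdots z_\ell$.
2. For each prefix $z$ of this string, compute $\mu_z$, and then $\pi(zx)$ and $m(zx)$ for all $x$, by (4) and (1).
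3. Sweep the prefixes from longest to shortest, stopping with probability (3).
4. Return the prefix $z$ at which the sweep stopped, and a token $x$ drawn in proportion to $q(x\mid z)m(z)-m(zx)$.

**Theorem 4.1** (Losslessness and Dominance). *Fix any tree, model and lossless single-step verifier $\mathsf V$. MV is lossless, and its accepted masses are given by (1). Every lossless verifier that accepts a prefix of the walk has accepted masses at most these. In particular, $\Pr[\tau\ge t]$ is at least as large for MV as for TV with the same $\mathsf V$, for every $t$. (The proof is in Appx. C.)*

On a chain $\pi=p$, so MV is BV, which is optimal. On a single step MV accepts at least as often as $\mathsf V$, so it is optimal when $\mathsf V$ is.

**Computation.** MV needs one table $\sigma_k^z$ for each distinct degree in each layer that it reaches. For RRS and K-SEQ, candidate $i$, if reached, is accepted with a probability $\alpha_i(X_i)$ that depends only on its own token. Put $\rho_i(x)=p(x)(1-\alpha_i(x))$, and order the tokens by $q/p$ as above. Then

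$$
\sigma_k(i,x)=p(x)\alpha_i(x)\prod_{j<i}\rho_j(\Sigma)+\rho_i(x)\prod_{j<i}\rho_j(\{y<x\})\prod_{j>i}\rho_j(\{y\le x\}).
$$

After sorting, this takes $O(k|\Sigma|)$ time. If the walk ends at a leaf of depth less than $H$, MV also needs the draft distribution at that leaf.

## 5. The Price of Forward Scoring

### 5.1. Acceptance Probability on Every Tree

**Theorem 5.1** (Main Theorem). *For every tree of depth $H$ and every $1\le t\le H$,*

$$
\frac1{\beta_t}\ \le\ \sup\frac{\mathsf{OPT}_t}{\mathsf{FWD}_t}\ \le\ \frac{272\ln(4t)}{\beta_t},
$$

*where the supremum is over finite vocabularies and models with $\mathsf{OPT}_t>0$. The lower bound holds with three tokens, and with $\mathsf{OPT}_t$ replaced by the acceptance probability of MV for any lossless $\mathsf V$. In addition, every model satisfies*

$$
\mathsf{OPT}\le\frac{272\ln(4H)}{\beta_H}\,\mathsf{FWD}.
$$

*(The proof is in Appx. D and E.1.)*

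For the lower bound, we use one rare string whose expected number of copies in each layer equals its target probability. Constraint (M) allows nearly every copy to be accepted. Constraint (F) forces the suitably scaled acceptance probabilities to fit the capacities of Defn. 3.3.

For the upper bound, we start from any lossless verifier and spread its accepted masses over the tree along a maximum flow. The resulting weights satisfy (F), but their sum over a layer may exceed 1. The main step is to prove that this sum has an exponential tail, with constants independent of the tree and the model. We then scale the weights by $O(\log 2t)$ and discard the least valuable nodes of any overfull layer.

**Proposition 5.2.** *On the complete binary tree of depth $t$, the supremum in Thm. 5.1 is $\Theta(\log t)$ as $t\to\infty$. (The proof is in Appx. E.2.)*

The upper bound uses the original tree only through its widths. It therefore allows a change of shape.

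**Corollary 5.3** (Rebalancing). *Suppose that all leaves of $\mathcal T$ have depth $H$. There is a layer-regular tree $\mathcal T'$ of size less than $2N$ such that, for every model,*

$$
\mathsf{OPT}(\mathcal T)\le272\ln(4H)\,\mathsf{FWD}(\mathcal T').
$$

### 5.2. Block Efficiency

The lower bound in Thm. 5.1 concerns a rare event. The next theorem shows that the loss also appears in the expected length, and can do so when long acceptances are common.

**Theorem 5.4.** *Let MV use any lossless single-step verifier.*

1. *For every tree and model, $1+\mathsf{OPT}\le\big(1+\min\{H,\sqrt N\}\big)(1+\mathsf{FWD})$.*
2. *For every $n\ge2$, there are a broom of size $N=n^2+n$ and a model on two tokens such that $\mathsf{FWD}\le2$, while MV has $\mathbb E\tau\ge\sqrt N/e$.*
3. *For every $H\ge3$, there are a tree with all leaves at depth $H$ and a model such that $\mathsf{FWD}\le3$, while MV has $\Pr[\tau=H]\ge1/6$.*

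*(The proof is in Appx. F.)*

Thus the worst-case ratio of block efficiencies is $\Theta(\sqrt N)$ over trees of size at most $N$, and $\Theta(H)$ over trees of depth $H$.

## 6. Conclusion

The local constraint behind TV and LV is sufficient for losslessness but is not necessary. For a fixed tree with i.i.d. children, its worst-case cost at each depth is the reciprocal of the tree's balance, up to a logarithm that cannot be removed in general. On balanced trees, the forward class always contains a verifier within a logarithmic factor of the optimum. On unbalanced trees it can lose polynomially, even against a verifier that reads one path. The remedy is either to rebalance the tree or to average over positions, as MV does.

## References

Cairoli, R. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.

Cha, J., Cho, H., and Yun, C. Layer verification accelerates speculative tree decoding. *ICML Workshop on Resource-Adaptive Foundation Model Inference*, 2026.

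Chekuri, C., Vondrák, J., and Zenklusen, R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43, 2014.

Hu, S., Ren, X., Lu, Z., and Zhou, P. Where draft trees lose target mass: Exit-guided speculative decoding. arXiv:2610.11750, 2026.

Jeon, W., Gagrani, M., Goel, R., Park, J., Lee, M., and Lott, C. Recursive speculative decoding: Accelerating LLM inference via sampling without replacement. *ICLR Workshop on LLM Agents*, 2024.

Kalton, N. J. and Verbitsky, I. E. Nonlinear equations and weighted norm inequalities. *Transactions of the AMS*, 351, 1999.

Khisti, A. J., Ebrahimi, M., Dbouk, H., Behboodi, A., Memisevic, R., and Louizos, C. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. *ICLR*, 2025.

Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. *ICML*, 2023.

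Lyons, R. Random walks, capacity and percolation on trees. *Annals of Probability*, 20, 1992.

Pemantle, R. and Peres, Y. Domination between trees and application to an explosion problem. *Annals of Probability*, 22, 1994.

Sun, Z., Suresh, A. T., Ro, J. H., Beirami, A., Jain, H., and Yu, F. SpecTr: Fast speculative decoding via optimal transport. *NeurIPS*, 2023.

Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J. H., Beirami, A., and Suresh, A. T. Block verification accelerates speculative decoding. *ICLR*, 2025.

Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

Thomas, R. K. and Pal, A. Global resolution: Optimal multi-draft speculative sampling via convex optimization. *ICLR*, 2026.

Weng, Y., Hu, Q., Chen, X., Liu, L., Mei, D., Qiu, H., Tian, J., and Shi, Z. Traversal verification for speculative tree decoding. *NeurIPS*, 2025.

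Weng, Y., Hu, Q., and Yairi, T. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543, 2026.

## A. Limitations

The separations are worst-case statements, and we report no experiments. The tree in Thm. 5.4(3) has size at least exponential in $H$. The forward verifier constructed for Thm. 5.1 and Cor. 5.3 uses the whole model, so it shows what the forward class contains without giving an efficient algorithm. MV dominates TV on every instance, but we do not claim that it dominates LV on every instance. Sampling without replacement, adaptive shapes and corrections carried into later rounds are outside our setting.

## B. Related Work

**Verification rules.** The closest work is Cha et al. (2026), whose framework defines the forward class. Traversal Verification and UniVer (Weng et al., 2025; 2026) are organized around losslessness within each subtree. Any rule that is lossless from an accepted node, given all tokens except those strictly below that node, satisfies (F) by averaging.

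Selecting a candidate and then verifying it against its induced law is due to Khisti et al. (2025) for one step and to Thomas et al. (2026) for multi-chain drafts. MV uses the same principle. Its additions are the walk driven by an arbitrary single-step verifier and the recursion (4), which sums over positions in an arbitrary tree. That recursion is the forward algorithm of a hidden Markov model whose hidden state is the position.

**Proof techniques.** The second-moment viewpoint in Lemma D.1 comes from capacity estimates for percolation on trees (Lyons, 1992). Its dependence on widths alone echoes the domination theorem for spherically symmetric trees of Pemantle & Peres (1994). Applying Doob's inequality along two filtrations is classical (Cairoli, 1970). Lemma D.2 is analogous to the use of testing conditions for nonlinear integral equations (Kalton & Verbitsky, 1999). Scaling weights and then discarding conflicts follows the pattern of contention resolution (Chekuri et al., 2014). None of the theorems in these papers is assumed below.

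## C. Proofs for Sections 3 and 4

### C.1. Proof of Lemma 3.1

Let $Z$ be the output extended to length $H+1$, and let $|z|\le H$. If $Z$ starts with $z$ but the accepted string does not, then $\tau+1\le|z|$. The token after $z$ is then drawn from $q(\cdot\mid z)$. Hence

$$
\Pr[zx\preceq Z]=m(zx)+\Pr[S_{v_{\mathsf{out}}}=z,\,Y=x]+q(x\mid z)\big(\Pr[z\preceq Z]-m(z)\big).
$$

Losslessness means that the left side always equals $q(x\mid z)\Pr[z\preceq Z]$. It is therefore equivalent to

$$
\Pr[S_{v_{\mathsf{out}}}=z,\,Y=x]=q(x\mid z)m(z)-m(zx)\qquad\text{for all } z,x.
$$

This forces (M). Conversely, the right side sums over $x$ to $\Pr[S_{v_{\mathsf{out}}}=z]$. Under (M) it is nonnegative, and the stated law of $Y$ realizes it. ∎

In particular, every lossless verifier satisfies

$$
m(z)\le\min\{q(z),\ N_{|z|}\,p(z)\}. \tag{5}
$$

The first bound follows by iterating (M), and the second is a union bound over the layer.

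### C.2. Proof of Lemma 3.2

For $v\in\mathcal L_s$, put $d_v=\sum_{w\in\mathsf{Ch}[v]}\mathbb E[\mathsf a_w\mid\mathcal F_s]$. Summing (F) over $x$ gives $d_v\le\mathsf a_v$. Sweep $s=H,\dots,0$, and on reaching layer $s$ stop at $v$ with probability

$$
\frac{\mathsf a_v-d_v}{1-\sum_{u\in\mathcal L_s}d_u}.
$$

These probabilities are $\mathcal F_s$-measurable and sum to at most 1. At the root the probability is 1.

Suppose that the inclusion scores in layer $s+1$ are the prescribed ones. Given $\mathcal F_s$, the sweep reaches layer $s$ with probability $1-\sum_u d_u$, so a zero denominator is almost surely never used. The sweep stops at $v$ with probability $\mathsf a_v-d_v$, and strictly below $v$ with probability $d_v$. Thus $v$ has inclusion score $\mathsf a_v$, which completes the downward induction.

Finally, multiply (F) by $\mathbb 1[S_v=z]$, sum over the layer and take expectations. This gives (M), and Lemma 3.1 supplies the corrected token. ∎

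### C.3. The Balances in Section 3.2

In a layer-regular tree, $\phi_u=1/N_s$ is a feasible flow of value 1.

In the broom, all flow to depth $t\ge2$ passes through one node of capacity $1/n$. The other nodes on that path have capacity 1.

In the binary tapered tree, $N_s=s+1$. A node cut must contain a spine node. If its highest spine node has depth $s$, it must also cut the $s$ chains that start at depths $1,\dots,s$. Each of these costs at least $1/(t+1)$, with equality at depth $t$. The max-flow min-cut theorem gives the formula.

### C.4. Proof of Theorem 4.1

The event that the walk visits $v$ with $S_v=z$ depends only on the layers up to that of $v$ and on earlier coins. Given this event, the children of $v$ are i.i.d. from $p(\cdot\mid z)$. This proves (4).

By (1), $\sum_xm(zx)\le m(z)\le\pi(z)$, so (3) is a probability whenever its denominator is positive. We show by downward induction on $|z|$ that the accepted mass of $z$ is $m(z)$. Both vanish when $|z|>H$.

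The sweep reaches $z$ exactly when the walk's string starts with $z$ and no longer prefix has been accepted. By induction, this has probability $\pi(z)-\sum_xm(zx)$. The sweep therefore stops at $z$ with probability $m(z)-\sum_xm(zx)$, also when the denominator is zero. Adding the masses of the extensions gives $m(z)$. Since (1) implies (M), MV is lossless.

Let $m'$ be the accepted masses of a lossless verifier that accepts a prefix of the walk. Then $m'\le\pi$, and $m'$ satisfies (M). Induction on length in (1) gives $m'\le m$. If TV uses the same runs of $\mathsf V$ as the walk, it accepts the walk up to the first rejection. Summing $m'\le m$ over strings of length $t$ proves the last claim. ∎

We will also use the following property of the walk.

**(W)** *If some child carries a token of positive target probability, the walk almost surely moves to such a child.*

Indeed, a lossless $\mathsf V$ never accepts a token of target probability zero, and after a rejection the walk maximizes $q/p$.

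## D. Proof of the Upper Bound

Fix a model and a lossless verifier on $\mathcal T$, with accepted masses $m$. Fix $t\le H$. Let $\mathcal T'$ be any tree of depth at least $t$, with layers $\mathcal L'_s$. Let $\phi$ be a flow to depth $t$ in $\mathcal T'$, of value $\beta$, such that

$$
\phi_u\le1/N_s\qquad(u\in\mathcal L'_s,\ 0\le s\le t).
$$

Throughout, $N_s$ is the width of the *original* tree $\mathcal T$. By (5), we may restrict attention to strings with $p(z)>0$.

For the next two lemmas, fix $1\le s\le t$ and a set $D\subseteq\Sigma^s$. For $|y|=j\le s$, define

$$
F_j(y)=\frac1{p(y)}\sum_{z\in D:\ y\preceq z}m(z).
$$

Along a string drawn from $p$, the sequence $F_0,\dots,F_s$ is a martingale. Write $\Delta_j=F_j-F_{j-1}$ for its increments, and $\mathbb E_p[\,\cdot\mid y]$ for expectation given the prefix $y$.

### D.1. An Energy Bound

**Lemma D.1.** *For $|y|=r\le s$, we have $F_r(y)\le N_r$ and*

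$$
\sum_{j=r+1}^s\frac{\mathbb E_p[\Delta_j^2\mid y]}{N_j}\le16\,F_r(y).
$$

*Proof.* The first claim follows from $F_r(y)\le m(y)/p(y)$ and (5).

For the second, it suffices to treat $r=0$ for every $D$. The general case follows by replacing $D$ with its strings that extend $y$, dropping the terms $j\le r$, and dividing by $p(y)$.

We work on $\mathcal T$. For $v\in\mathcal L_s$, put

$$
\xi_v=\mathbb 1[S_v\in D]\,\Pr[v\preceq v_{\mathsf{out}}\mid\mathcal F_H],\qquad G^v(z)=\mathbb E[\xi_v\mid S_v=z],
$$

and let $U=\sum_{v\in\mathcal L_s}G^v(S_v)$. Each $S_v$ has law $p$, so $\sum_vG^v=F_s$. The sum $\xi=\sum_v\xi_v$ lies in $[0,1]$ and has mean $F_0$. Hence $\|\xi\|_2\le\sqrt{F_0}$.

*Step 1: an upper bound on $\mathbb EU^2$.* List $\mathcal L_s$ as $v_1,\dots,v_n$ in depth-first order. Let $\mathcal A_i$ be generated by $S_{v_1},\dots,S_{v_i}$, and let $\mathcal B_i$ be generated by $S_{v_i},\dots,S_{v_n}$.

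Given $S_{v_i}$, the subtrees hanging off the path to $v_i$ are independent, and each lies wholly on one side of that path. So $\mathcal A_i$ and $\mathcal B_i$ are conditionally independent given $S_{v_i}$. With $U^*=\max_i\mathbb E[U\mid\mathcal B_i]$, this gives

$$
\mathbb E[U\mid S_{v_i}]=\mathbb E\big[\mathbb E[U\mid\mathcal B_i]\,\big|\,\mathcal A_i\big]\le\mathbb E[U^*\mid\mathcal A_i].
$$

The $\mathcal A_i$ increase and the $\mathcal B_i$ decrease. Two applications of Doob's $L^2$ inequality yield

$$
\Big\|\max_i\mathbb E[U\mid S_{v_i}]\Big\|_2\le2\|U^*\|_2\le4\|U\|_2.
$$

Consequently,

$$
\mathbb EU^2=\sum_v\mathbb E\big[\xi_v\,\mathbb E[U\mid S_v]\big]\le\mathbb E\Big[\xi\max_v\mathbb E[U\mid S_v]\Big]\le4\sqrt{F_0}\,\|U\|_2,
$$

and so $\mathbb EU^2\le16F_0$.

*Step 2: a lower bound on $\mathbb EU^2$.* For $u\in\mathcal L_j$ and $|y|=j$, put

$$
G^u(y)=\sum_{v\in\mathcal L_s:\ u\preceq v}\mathbb E_p[G^v\mid y].
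$$

Then $\mathbb E[U\mid\mathcal F_j]=\sum_{u\in\mathcal L_j}G^u(S_u)$ and $\sum_{u\in\mathcal L_j}G^u=F_j$.

For $j\ge1$, center the last token by setting

$$
\widetilde G^u(yx)=G^u(yx)-\sum_{x'}p(x'\mid y)\,G^u(yx').
$$

Then $\sum_{u\in\mathcal L_j}\widetilde G^u=\Delta_j$. The tokens of layer $j$ are independent given $\mathcal F_{j-1}$, so

$$
\mathbb E\big(\mathbb E[U\mid\mathcal F_j]-\mathbb E[U\mid\mathcal F_{j-1}]\big)^2=\sum_{u\in\mathcal L_j}\mathbb E_p\big[(\widetilde G^u)^2\big]\ge\frac{\mathbb E_p[\Delta_j^2]}{N_j}.
$$

The last step is Cauchy–Schwarz. The left sides sum over $j$ to $\operatorname{Var}U$, which is at most $16F_0$ by Step 1. ∎

### D.2. An Exponential Tail for Layer Sums

From here on, the draft is sampled on $\mathcal T'$.

**Lemma D.2.** *Let $M=\sum_{v\in\mathcal L'_s}\phi_vF_s(S_v)$. For every $K>0$,*

$$
\mathbb E\big[M\,\mathbb 1[M>K]\big]\le2e^{-K/136}\,\mathbb EM.
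$$

*Proof.* Put $\lambda=1/68$. For $|y|=r\le s$ and $0\le c\le1/N_r$, define

$$
\Psi_r(c,y)=c\,F_r(y)^2+\sum_{j=r+1}^s\min\{c,1/N_j\}\,\mathbb E_p[\Delta_j^2\mid y].
$$

This function has three properties.

- **(a)** $\Psi_r(c,y)\le17F_r(y)$, by Lemma D.1.
- **(b)** If $c\ge c'$, then $\Psi_r(c,y)-\Psi_r(c',y)\ge(c-c')F_r(y)^2$.
- **(c)** If $r<s$ and also $c\le1/N_{r+1}$, then $\sum_xp(x\mid y)\Psi_{r+1}(c,yx)=\Psi_r(c,y)$. This follows from $\mathbb E_p[F_{r+1}^2\mid y]=F_r(y)^2+\mathbb E_p[\Delta_{r+1}^2\mid y]$.

For $u\in\mathcal L'_r$, let $M_u$ be the part of $M$ contributed by nodes $v\succeq u$. We prove by downward induction on $r$ that

$$
\mathbb E[e^{\lambda M_u}\mid S_u=y]\le1+\lambda\phi_uF_r(y)+4\lambda^2\phi_u\Psi_r(\phi_u,y). \tag{6}
$$

For $r=s$, we have $M_u=\phi_uF_s(y)\le1$. Then (6) follows from $e^\theta\le1+\theta+\theta^2$ on $[0,1]$.

Let $r<s$ and write $F=F_r(y)$. If $u$ is a leaf, then $\phi_u=M_u=0$ and (6) is trivial. Otherwise, for each child $w$, let

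$$
\psi_w=\mathbb E[e^{\lambda M_w}\mid S_u=y]-1\ge0.
$$

Note that $\phi_w\le\min\{1/N_r,1/N_{r+1}\}$. The induction hypothesis and (c), followed by (a), give

$$
\psi_w\le\lambda\phi_wF+4\lambda^2\phi_w\Psi_r(\phi_w,y)\le2\lambda\phi_wF. \tag{7}
$$

In particular, $\sum_w\psi_w\le2\lambda<\ln2$. The children's subtrees are independent given $S_u$, so

$$
\mathbb E[e^{\lambda M_u}\mid S_u=y]=\prod_w(1+\psi_w)\le1+\sum_w\psi_w+e^{\sum_w\psi_w}\sum_{w<w'}\psi_w\psi_{w'}.
$$

By (7), flow conservation and (b), the last term is at most

$$
4\lambda^2F^2\sum_w\phi_w(\phi_u-\phi_w)\le4\lambda^2\sum_w\phi_w\big(\Psi_r(\phi_u,y)-\Psi_r(\phi_w,y)\big).
$$

Adding the first bound of (7) over all children proves (6).

At the root, (6) and (a) give

$$
\mathbb E[e^{\lambda M}-1]\le2\lambda\beta F_0=2\lambda\,\mathbb EM.
$$

For $\theta\ge0$ we have $\theta\le e^{-\theta/2}(e^\theta-1)$. Hence

$$
\lambda M\,\mathbb 1[M>K]\le e^{-\lambda K/2}(e^{\lambda M}-1).
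$$

Taking expectations finishes the proof. ∎

### D.3. Constructing the Forward Verifier

**Proposition D.3.** *Let $\omega_1,\dots,\omega_t\ge0$, and let $R=\sum_{j=1}^t\omega_j\Pr[\tau\ge j]$ for the given verifier on $\mathcal T$. Some forward verifier on $\mathcal T'$ has the same weighted sum at least $\beta R/(272\ln4t)$.*

*Proof.* Put $K=136\ln(4t)$. For a node $v$ of depth at most $t$ and a string $z$ with $1\le|z|\le t$, define a weight and a priority by

$$
r_v=\phi_v\frac{m(S_v)}{p(S_v)},\qquad g(z)=\frac1{m(z)}\sum_{j=|z|}^t\omega_j\sum_{|z'|=j,\ z\preceq z'}m(z').
$$

Set $g(z)=0$ if $m(z)=0$. For $1\le s\le t$, call $v\in\mathcal L'_s$ *crowded* if

$$
\sum_{u\in\mathcal L'_s:\ g(S_u)\ge g(S_v)}r_u>K.
$$

This event is $\mathcal F_s$-measurable.

Set $\mathsf a_0=1$. At depths $1,\dots,t$, set $\mathsf a_v=r_v/K$ if no node on the path to $v$, including $v$, is crowded. Set all other scores to zero.

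*Feasibility.* If a layer has uncrowded nodes, take one of lowest priority. Its defining sum includes every uncrowded node of the layer, so the scores of the layer sum to at most 1.

If $v\in\mathcal L'_s$, $s<t$ and $S_v=z$, then flow conservation and (M) give

$$
\sum_{w\in\mathsf{Ch}[v]}\mathbb E\big[r_w\mathbb 1[X_w=x]\mid\mathcal F_s\big]=\phi_v\frac{m(zx)}{p(z)}\le q(x\mid z)\,r_v.
$$

We always have $\mathsf a_w\le r_w/K$. A crowded node zeroes the scores of all its descendants, and $r_0/K\le\mathsf a_0$. So (F) holds, and Lemma 3.2 provides a forward verifier with these scores.

*Value.* Each layer carries total flow $\beta$, so

$$
\mathbb E\sum_{j=1}^t\omega_j\sum_{u\in\mathcal L'_j}r_u=\beta R. \tag{8}
$$

For $v\in\mathcal L'_s$, the terms of this sum with $u\succeq v$ have conditional expectation $r_v\,g(S_v)$ given $\mathcal F_s$. The expected amount removed from (8) by the crowded nodes of layer $s$ is therefore at most

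$$
E_s=\mathbb E\sum_{v\in\mathcal L'_s}r_v\,g(S_v)\,\mathbb 1[v\text{ crowded}].
$$

For $\theta>0$, let $M_\theta=\sum_{v\in\mathcal L'_s}r_v\mathbb 1[g(S_v)\ge\theta]$. This is the variable of Lemma D.2 for $D=\{z\in\Sigma^s:g(z)\ge\theta\}$. If some crowded node has priority at least $\theta$, then $M_\theta>K$. Writing $g=\int_0^\infty\mathbb 1[g\ge\theta]\,d\theta$, we obtain

$$
E_s\le\int_0^\infty\mathbb E\big[M_\theta\mathbb 1[M_\theta>K]\big]\,d\theta\le\frac1{2t}\,\mathbb E\sum_{v\in\mathcal L'_s}r_v\,g(S_v)\le\frac{\beta R}{2t}.
$$

Summing over $s$ shows that at least half of (8) remains. Dividing by $K$ proves the claim. ∎

**Upper bounds in Theorem 5.1.** Take $\mathcal T'=\mathcal T$ and a maximum flow. For acceptance at depth $t$, put all the weight on $\omega_t$. For expected length, take $t=H$ and $\omega_j=1$ for all $j$. ∎

**Proof of Corollary 5.3.** Since all leaves have depth $H$, the widths $N_s$ are nondecreasing. Let $N'_s$ be the least power of two that is at least $N_s$, so that $N'_s<2N_s$. Build $\mathcal T'$ by giving each node at depth $s$ exactly $N'_{s+1}/N'_s$ children. Apply Prop. D.3 with $t=H$, $\omega_j=1$ and the flow $\phi_u=1/N'_s$, whose value is 1. ∎

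## E. Proofs of the Lower Bounds

### E.1. The Lower Bound in Theorem 5.1

Let $\Sigma=\{a,b,c\}$ and $0<\varepsilon<N^{-2}$. At each step $s$, whatever the prefix, set

$$
q(a)=\varepsilon,\quad q(b)=1-\varepsilon,\qquad p(a)=\varepsilon\frac{N_{s-1}}{N_s},\quad p(c)=1-p(a).
$$

Then $q(a^s)=\varepsilon^s$ and $p(a^s)=\varepsilon^s/N_s$. By (5), only the strings $a^s$ can be accepted.

*Forward verifiers.* For $v\in\mathcal L_s$, put $y_v=\varepsilon^{-s}\,\mathbb E\mathsf a_v$. Accepting $v$ requires $S_v=a^s$, so $y_v\le1/N_s$. Taking expectations in (F) with $x=a$ gives $\sum_{w\in\mathsf{Ch}[v]}y_w\le y_v$.

Set $\phi=y$ on $\mathcal L_t$, and extend $\phi$ upward by flow conservation. Then $\phi\le y$ everywhere, so $\phi$ is feasible in Defn. 3.3. Its value is $\varepsilon^{-t}\Pr[\tau\ge t]$. Hence $\mathsf{FWD}_t\le\beta_t\varepsilon^t$.

*Marginal Verification.* Fix $v\in\mathcal L_s$. Given $S_v=a^s$, each sibling of a node on the path to $v$ carries $a$ with probability at most $\varepsilon N$. So with probability at least $1-\varepsilon N^2$ none of them does, and by (W) the walk then visits $v$. Summing over $v$ gives

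$$
\pi(a^s)\ge(1-\varepsilon N^2)\,\varepsilon^s.
$$

By (2), MV accepts $a^t$ with probability at least $(1-\varepsilon N^2)\varepsilon^t$. Letting $\varepsilon\to0$ gives the ratio $1/\beta_t$. ∎

### E.2. Proof of Proposition 5.2

The upper bound is Thm. 5.1 with $\beta_t=1$. For the lower bound, use at every step

$$
q(a)=q(b)=\tfrac12,\qquad p(a)=\tfrac14,\quad p(c)=\tfrac34.
$$

Again only the strings $a^s$ can be accepted. Let $n_s$ be the number of nodes that spell $a^s$. Then $2^sn_s$ is a martingale of mean 1.

*The optimum.* Let $h_s=\Pr[n_s>0]$. Splitting at the root gives

$$
h_{s+1}=1-(1-h_s/4)^2=\tfrac12h_s(1-h_s/8).
$$

Accepting a longest string of $a$'s gives $m(a^s)=h_s$, which satisfies (M). Since $h_s\le2^{-s}$,

$$
2^t\,\mathsf{OPT}_t\ge\prod_{s<t}(1-h_s/8)\ge\tfrac34.
$$

*Forward verifiers.* Let $A_s=\sum_{v\in\mathcal L_s}\mathsf a_v$, so that $A_s\le\min\{1,n_s\}$. By (F), $2^sA_s$ is a supermartingale. Let $K=2^\ell$ with $\ell\ge1$, and let $\kappa$ be the first $s$ with $n_s\ge K$. Optional stopping gives

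$$
\mathbb E[2^tA_t;\,\kappa\le t]\le\mathbb E[2^\kappa A_\kappa;\,\kappa\le t]\le\frac1K\,\mathbb E[2^\kappa n_\kappa;\,\kappa\le t]\le\frac1K.
$$

Now take a node that spells $a^s$. With probability at least $16^{-K}$, all its $2K-2$ descendants in the next $\ell$ layers carry $a$. In that case it alone contributes $K$ to $n_{s+\ell}$. Summing these contributions over the $n_s$ nodes, and subtracting from the martingale identity, gives

$$
\mathbb E\big[2^\ell n_{s+\ell}\,\mathbb 1[n_{s+\ell}<K]\mid\mathcal F_s\big]\le(1-16^{-K})\,n_s.
$$

Iterating over blocks of $\ell$ layers,

$$
\mathbb E[2^tA_t;\,\kappa>t]\le\mathbb E[2^tn_t;\,\kappa>t]\le(1-16^{-K})^{\lfloor t/\ell\rfloor}.
$$

For large $t$, let $K$ be the largest power of two not exceeding $(\log_2t)/8$. Then $16^{-K}\ge t^{-1/2}$, and

$$
2^t\,\mathsf{FWD}_t\le\frac1K+\exp\big(-\lfloor t/\ell\rfloor/\sqrt t\big)=O(1/\log t).\qquad∎
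$$

## F. Proof of Theorem 5.4

### F.1. The General Bound

The bound in terms of $H$ follows from $\tau\le H$.

For the bound in terms of $N$, consider strings with $p(z)>0$, and put

$$
W(z)=\frac{q(z)}{p(z)},\qquad W^*(z)=\max_{y\preceq z}W(y).
$$

Fix one path of depth $H$. Give its nodes the scores $\mathsf a_v=W(S_v)/W^*(S_v)$, and give all other nodes score zero. Along the path,

$$
\mathsf a_w=\min\Big\{1,\ \mathsf a_v\frac{q(X_w\mid S_v)}{p(X_w\mid S_v)}\Big\},
$$

so (F) holds. This forward verifier is BV on one path, and it accepts $t$ tokens with probability

$$
b_t=\sum_{|z|=t,\ p(z)>0}\frac{q(z)}{W^*(z)}.
$$

Under $p$, the process $W$ is a nonnegative supermartingale starting at 1. So $W^*$ exceeds $\theta>0$ with probability at most $1/\theta$. For any lossless verifier, (5) then gives

$$
\Pr[\tau\ge t]\le\sum_{W^*(z)>\theta}N_t\,p(z)+\sum_{W^*(z)\le\theta}q(z)\le\frac{N_t}\theta+\theta\,b_t.
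$$

Optimizing over $\theta$, summing over $t$ and using Cauchy–Schwarz,

$$
\mathsf{OPT}\le\sum_{t=1}^H2\sqrt{N_tb_t}\le2\sqrt{N\cdot\mathsf{FWD}}\le\sqrt N\,(1+\mathsf{FWD}).\qquad∎
$$

### F.2. The Separation in Size

Take the broom with $n$ children at the root and depth $H=n^2+1$. Its size is $n^2+n$. On $\Sigma=\{a,b\}$, define the model as follows.

- At step 1, $q(a)=1$ and $p(a)=1/n$.
- At step 2, $q(a)=1/n$ and $p(a)=1$.
- At later steps, $q(a)=p(a)=1$.

A forward verifier accepts the first child with probability at most $1/n$. By (F), $\Pr[\tau\ge2]\le1/n^2$. Hence $\mathsf{FWD}\le1+n^2/n^2=2$.

For MV, (W) gives $\pi(a)=1-(1-1/n)^n\ge1-1/e$. The first child is the only one carrying $a$ with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$, and the walk then follows the chain. So $\pi(a^s)\ge1/(en)$ for $2\le s\le H$. By (2), $m(a^s)\ge1/(en)$ for these $s$, and

$$
\mathbb E\tau\ge\Big(1-\frac1e\Big)+\frac{n^2}{en}\ge\frac{n+1}e\ge\frac{\sqrt N}e.\qquad∎
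$$

### F.3. The Separation in Depth

Let $B\ge H^4$ be a large integer. The root has children $u_1,\dots,u_H$. Node $u_j$ has $B^{2j}$ children, and each of those has $B^{5(H-j)+2}$ children. Every node at depth 3 continues as a chain to depth $H$.

The vocabulary is $\{a,c,1,\dots,H\}$. After prefixes of positive target probability, the model is as follows.

- At step 1, $q(a)=1$ and $p(a)=1/H$.
- At step 2, $q(i)=1/H$ and $p(i)=B^{1-2i}$, for $1\le i\le H$.
- At step 3, after the second token $i$, $q(a)=1$ and $p(a)=B^{-5(H-i)-1}$.
- At later steps, $q(a)=p(a)=1$.

All remaining draft mass goes to $c$. After other prefixes the model is arbitrary. The target is thus uniform over the $H$ strings $z^i=a\,i\,a^{H-2}$.

*Forward verifiers.* Suppose that $\tau\ge3$, that the accepted path passes through $u_j$, and that its second token is $i$. There are three cases.

- **$i=j$.** By (F), this has probability at most $\mathbb E[\mathsf a_{u_j}]/H$. The sum over $j$ is at most $1/H$.
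- **$i>j$.** The expected number of children of $u_j$ that spell $ai$ is at most $B^{2j+1-2i}\le1/B$.
- **$i<j$.** The expected number of grandchildren of $u_j$ that spell $aia$ is at most $B^{2j+1-2i}\cdot B^{5(i-j)+1}=B^{2-3(j-i)}\le1/B$.

Therefore $\Pr[\tau\ge3]\le1/H+H^2/B$, and

$$
\mathsf{FWD}\le2+(H-2)\Big(\frac1H+\frac1{H^2}\Big)\le3.
$$

*Marginal Verification.* Fix $i$. With probability at least $1/(eH)$, node $u_i$ is the only child of the root that carries $a$. By (W), the walk then moves to $u_i$. Condition on this event.

Except with probability $e^{-B}+H/B$, some child of $u_i$ carries $i$ and none carries a larger number. Since $\mathsf V$ is lossless, it accepts one of the tokens $1,\dots,i-1$ with probability at most $(i-1)/H$. Outside these two events, $\mathsf V$ either accepts token $i$ or rejects. The ratio $q/p$ increases with the number, so in both cases the walk moves to a child that carries $i$.

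That child has a child carrying $a$, except with probability $e^{-B}$. By (W), the walk then spells $z^i$. Hence

$$
\pi(z^i)\ge\frac1{eH}\Big(\frac{H-i+1}H-\eta\Big),\qquad\eta=2e^{-B}+\frac HB. \tag{9}
$$

Also $\pi(a)\ge1-1/e$. By (2),

$$
m(z^i)=\min\{1/H,\ \pi(a)/H,\ \pi(z^i)\},
$$

which is at least the right side of (9). Summing over $i$ gives

$$
\Pr[\tau=H]\ge\frac1e\Big(\frac{H+1}{2H}-\eta\Big).
$$

For $B\ge H^4$ we have $\eta\le1/(2H)$, so this probability is at least $1/(2e)>1/6$. ∎
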